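# A Black-Box Framework for Parallelizing Structured Bandits Robust to Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an arbitrary bandit problem can be solved in parallel without losing regret or robustness. Hu and Chen showed this for $K$ unrelated arms with their BARBAT algorithm. We prove it for every reward class, in the model where the noise is only assumed to have bounded variance. Our framework RAVEL takes any sequential algorithm, whose regret is $R$ on a given instance at an unknown corruption level $C$. With $V$ agents it attains individual regret $\widetilde O((R+C)/V+D)$, where $D$ is the sequential fat-shattering dimension of the class. With $\widetilde O(D)$ static batches it attains regret $\widetilde O(R+C+\min\{D/\Delta,\sqrt{DT}\})$, where $\Delta$ is the smallest gap. The number of arms does not appear, and $D$ multiplies neither $R$ nor $C$. Lower bounds show that the additive terms and the number of batches are optimal in the worst case, up to logarithmic factors.

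## 1 Introduction

Bandit algorithms are often deployed where many decisions are made at once and some feedback is manipulated [1, 2]. Hu and Chen [3] observed that sequential robust methods such as Follow-the-Regularized-Leader [4] are hard to run in parallel. They designed BARBAT, which is both robust and parallel, and adapted it to several settings one at a time. Their method estimates the gap of every arm. It therefore does not reach problems with a huge number of related arms, where a good algorithm may have to follow a long chain of adaptive decisions.

In this paper we show that no problem-specific design is needed. RAVEL (**R**ehearse, **A**udit, **VE**rify by **L**evels) runs a given sequential algorithm ahead on predicted feedback and checks the predictions in parallel. Table 1 compares the resulting bounds with earlier ones. Our contributions are the following.

- **RAVEL framework.** Every sequential algorithm, for every reward class, can be run in batches of a prescribed size (Theorem 1). Its regret is preserved on all instances and at all corruption levels simultaneously, up to a polylogarithmic factor and additive terms.
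- **Multi-agent and batched bandits.** We obtain a linear speedup in the number of agents against an adaptive adversary, and show that $\widetilde O(D)$ batches suffice (Theorems 2–4).
- **Lower bounds.** The additive dependence on $D$ and the number of batches are both necessary (Theorem 5).

**Related work.** Robust cooperative algorithms for unstructured arms appear in [3, 5, 6]. Batched algorithms have mostly been designed for particular structures [7, 8, 9]. Xiong et al. [10] treat eluder-type classes, including reinforcement learning, but their bound needs order $\sqrt T$ batches for $\sqrt T$ regret.

The closest results are the black-box queueing reductions of Joulani et al. [11] and Howson et al. [12]. They assume uncorrupted rewards and pay an additive term for every arm. We replace the number of arms by $D$, which can be exponentially smaller, and allow corruption. Sequential algorithms for finite-variance noise are studied in [13], and together with corruption in [14].

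Several ingredients come from earlier work. Static epochs padded with trusted pulls are from [3]. Simulating a learner against a majority prediction is classical in exact learning [15], and accepting a verified prefix is the principle of speculative decoding [16]. Our feedback is a randomized telescoping estimator [17, 18]. The predictors combine Littlestone's algorithm [19, 20] with the splitting technique of [21]. The lower bounds combine a hidden chain [22] with a search in which overshooting is costly [23].

| Setting | Algorithm | Scope | Corruption | Regret |
|---|---|---|---|---|
| $V$ agents | MA-BARBAT [3] | $K$ unrelated arms | ✓ | $(C+K/\Delta)/V$ |
| | QuACK [12] | any algorithm | ✗ | $R/V+K$ |
| | Theorem 2 | any algorithm† | ✓ | $(R+C)/V+D$ |
| $L$ batches | BB-BARBAT [3] | $K$ unrelated arms | ✓ | $C+K/\Delta$ for $L=\log T$ |
| | [10] | eluder-type dimension $d$ | ✗ | $\sqrt{dT}+dT/L$ |
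| | Theorem 3 | any algorithm† | ✓‡ | $R+C+\min\{D/\Delta,\sqrt{DT}\}$ for $L=\widetilde O(D)$ |

*Table 1. Logarithmic factors are omitted, and multi-agent regret is per agent. †Here $R$ is measured under finite-variance noise. ‡The adversary adapts between batches.*

## 2 Preliminaries

There are $K$ arms and a known class $\mathcal F$ of functions $f:[K]\to[0,1]^q$. Pulling arm $a$ returns a noisy version of $f(a)$ for an unknown $f\in\mathcal F$. The first coordinate $\mu(a)=f(a)_1$ is the mean reward. The other coordinates carry side observations, as in semi-bandits or feedback graphs with self-loops. Let $\mu^*=\max_a\mu(a)$ and $\Delta_a=\mu^*-\mu(a)$, and let $\Delta$ be the smallest positive gap.

The learner makes $T$ pulls, grouped into batches of simultaneous pulls. Before each batch, the environment sees the entire past and chooses a distribution $P_{s,a}$ on $\mathbb R^q$ for every slot $s$ of the batch and every arm $a$. This distribution has mean $\tilde f_s(a)\in[0,1]^q$ and variance at most $1$ in each coordinate. The learner then chooses the arms $I_s$ and receives independent draws from $P_{s,I_s}$. The corruption is
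$$c_s=\max_a\|\tilde f_s(a)-f(a)\|_\infty,\qquad \mathcal C=\sum_s c_s .$$
An adversary that inspects the reward vector of a slot and alters it within $[0,1]$, as in [2, 3], induces such distributions. For an algorithm $\mathsf A$, define
$$R_{\mathsf A}(f,C)=\sup\Big\{\mathbb E\sum_{s=1}^T\Delta_{I_s}\ :\ \text{environments with }\mathbb E\,\mathcal C\le C\Big\}.$$

**Sequential algorithms.** Every batch has size one. We view such an algorithm as a map from histories to distributions over arms.

**Multi-agent bandits.** Each round is a batch with one slot for each of $V$ agents, who share their observations after the round. The individual regret $R_v$ is the expected sum of the gaps of agent $v$'s pulls.

**Batched bandits.** There are at most $L$ batches. The grid is *static* if their sizes are fixed in advance.

**Dimension.** Label the internal nodes of a complete binary tree by triples $(a,i,\tau)$. A class $\alpha$-*shatters* the tree if, for each root-to-leaf path, some member $g$ has $g(a)_i\ge\tau+\alpha$ at every right turn and $g(a)_i\le\tau-\alpha$ at every left turn. The largest depth of such a tree is $\operatorname{sfat}_\alpha$ [20], with $\operatorname{sfat}_\alpha(\emptyset)=-1$. We set
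$$D=\max\{1,\operatorname{sfat}_{1/T}(\mathcal F)\}.$$
Functions realizing different paths are $2/T$ apart. Hence $\operatorname{sfat}_{1/T}(\mathcal F)$ is at most $\log_2|\mathcal F|$, and at most $\log_2$ of the sup-norm covering number at scale $1/(2T)$. Thus $D=\widetilde O(p)$ for a Lipschitz family with $p$ bounded parameters, whatever the arm set. Throughout, $\widetilde O$ hides a fixed power of $\log(2qT)$.

## 3 Parallelizing Any Algorithm under Adversarial Corruptions

**Main idea.** We cannot run $\mathsf A$ ahead on its real feedback, because noise is unpredictable. We are free, however, to replace that noise by any other noise of bounded variance. RAVEL constructs feedback that is unbiased, has bounded variance, and can usually be *computed exactly in advance*. With probability $4^{-j}$, it compares a prediction of $f(a)$ with a measurement of accuracy about $2^{-j}$. If they agree, the prediction is used. Otherwise the simulation stops at that step and the predictor is improved. Without corruption this happens only $\widetilde O(D)$ times.

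The remaining difficulty is that pulls made for discarded steps also cause regret. We limit the number of arms predicted to be bad, and we audit for arms wrongly predicted to be good.

**Algorithm.** Given a batch size $V\le T$, set
$$\ell=10^4\lceil\log_2(2qT)\rceil,\qquad H=10D,\qquad \varepsilon_j=2^{-j}/\sqrt\ell .$$
If $T\le H\ell^8$, we run $\mathsf A$ directly. Otherwise, if $V<4\ell^4$, we play the arm chosen by $\mathsf A$ in all $V$ slots and give it the first observation. In the remaining case, let $M\ge1$ be the largest integer with $\ell^44^M\le V$.

RAVEL builds a history $(a_t,y_t)$ for $\mathsf A$, whose entries we call *committed steps*. Epoch $m\ge1$ has $r=\min\{m,M\}$ and $n=4^r$, and commits $Hn$ steps. It consists of exactly $H\ell^3$ batches of size $N$, where $N=\ell^4n$ if $r<M$ and $N=V$ if $r=M$. The state comprises predictors $g_0,\dots,g_r:[K]\to[0,1]^q$ (Appendix A), a top level $h$, counters $F_0,\dots,F_r$, and a reference reward $\hat\mu$.

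*Tests.* A level-$j$ test of arm $a$ makes $\ell^34^j$ pulls of $a$ and returns an answer $u_j$.

- For $j\le r$, split the pulls into $\ell$ equal groups. Let $z$ be the coordinatewise median of the group means, clipped to $[0,1]^q$. The test *fails* if $\|z-g_j(a)\|_\infty>3\varepsilon_j$. Its answer is $z$ if it fails and $g_j(a)$ otherwise.
- For $j=r+1$, the answer is the sample mean and the test never fails.

*Steps.* A step draws an arm $a$ from $\mathsf A$ and an independent depth $J\in\{0,\dots,r+1\}$ with $\Pr[J\ge j]=4^{-j}$. Its feedback is
$$y=\sum_{j=0}^{\min\{J,h\}}4^j(u_j-u_{j-1}),\qquad u_{-1}=0. \tag{1}$$
The step is $j$-*flagged* if $j\le\min\{h,r\}$ and $g_j(a)_1\le\hat\mu-2^{-j}/4$.

*Rehearsals.* A rehearsal continues the committed history with fresh randomness and no pulls, using $u_j=g_j(a)$ in (1). It stops after the first step at which one of the following holds:

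- (S1) the sum of $4^J$ over its steps is at least $n$;
- (S2) for some $j$, it has at least $1+F_j/H$ steps that are $j$-flagged;
- (S3) the last step of the epoch is reached.

A step of depth $r+1$ triggers (S1), so its feedback need not be predicted. A rehearsal has at most $n$ steps. Let $p(a)$ be the expected number of its steps that play $a$, divided by $n$. To sample from $p$, draw a rehearsal and a uniform position in $[n]$. The sample is void if the rehearsal is too short.

*Batches.* To play a batch, list the pulls of its tests in order. Pad the list to length $N$ with *trusted* pulls, each playing the arm of a uniformly random step committed before this epoch. Assign the list to the slots by a uniformly random permutation.

> **Algorithm 1: RAVEL**
>
> In epoch $0$, run $\mathsf A$ directly for $H$ steps and commit them. For each epoch $m=1,2,\dots$:
>
> 1. Set $h\gets r+1$ and all $F_j\gets0$. Let $\hat\mu$ be the average of $y_{t,1}$ over the committed steps. If $m\le M$, initialize the predictors.
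> 2. Repeat the following **phase** until $Hn$ steps have been committed in this epoch.
>    - **Audit.** For $i=0,\dots,r$, play a batch that tests $4^{i-j}$ independent samples from $p$ at level $j$, for every $j\le\min\{i,h\}$. As soon as a batch has a failed test, go to Update.
>    - **Verify.** Draw a fresh rehearsal. In one batch, test each of its steps at levels $0,\dots,\min\{J,h\}$. Commit the steps in order, with feedback (1), and stop after committing the first step with a failed test. Add the number of committed $j$-flagged steps to $F_j$.
>    - **Update.** The phase *fails* if an audit test or a test of a committed step failed. In that case update $g_j$ with one such test, where $j$ is its level. If this is the $H$-th update of $g_j$ in the epoch, set $h\gets j-1$.
> 3. Fill the remaining batches of the epoch with trusted pulls.
>
> If an epoch is unfinished after $H\ell^2$ phases, give up and play arm $1$ from then on.

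**An example showing the role of the audit.** Suppose the predictors wrongly rate an arm with gap $\Delta$ as optimal, and the rehearsal plays it $n$ times. Verifying at once would cost at least $n\Delta$. The audit instead finds the error near stage $\log_2(1/\Delta)$, at cost $\widetilde O(1/\Delta)$. The adversary cannot cause such an alarm cheaply. Since the pulls are shuffled, spoiling a level-$j$ test requires corruption of order $\varepsilon_jN$.

**Regret bound.** The following theorem is proved in Appendix B.1.

**Theorem 1.** *Let $\mathcal F$ be any class, $\mathsf A$ any sequential algorithm, and $1\le V\le T$. RAVEL uses a static grid. Its batches have size at most $V$, and all but $\widetilde O(D)$ of them have size exactly $V$. For all $f\in\mathcal F$ and $C\ge0$,*
$$R_{\mathrm{RAVEL}}(f,C)=\widetilde O\Big(R_{\mathsf A}(f,C)+C+D\min\{1/\Delta,\sqrt V\}\Big).$$

**Remark 1.** RAVEL needs no knowledge of $C$, $\Delta$ or the guarantee of $\mathsf A$, and the optimal arm need not be unique.

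**Remark 2.** The benchmark $R_{\mathsf A}$ is a supremum over all noise of conditional variance at most one. A guarantee proved only for bounded or sub-Gaussian noise does not transfer, because (1) has heavy tails.

## 4 Extensions

### 4.1 Cooperative Multi-Agent Bandits

**Theorem 2.** *Let $V$ agents play for $T/V$ rounds. For every $\mathcal F$ and $\mathsf A$ there is a cooperative algorithm such that, for all $f\in\mathcal F$ and $C\ge 0$, every agent $v$ satisfies*
$$R_v=\widetilde O\Big(\frac{R_{\mathsf A}(f,C)+C}{V}+D\Big).$$

The adversary may adapt in every round. This extends the factor-$V$ speedup of MA-BARBAT to all reward classes. The proofs of Theorems 2–4 are in Appendix B.2.

### 4.2 Batched Bandits

**Theorem 3.** *For every $\mathcal F$ and $\mathsf A$ there is an algorithm with $\widetilde O(D)$ static batches whose regret, for all $f\in\mathcal F$ and $C\ge0$, is*
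$$\widetilde O\Big(R_{\mathsf A}(f,C)+C+\min\{D/\Delta,\sqrt{DT}\}\Big).$$

**Remark 3.** For unrelated arms, BB-BARBAT remains preferable. It uses fewer batches, and it tolerates an adversary that watches the pulls within a batch.

### 4.3 An Explicit Bound for General Classes

For $q=1$ and $\gamma>0$, the square-loss decision-estimation coefficient [24] is
$$\operatorname{dec}_\gamma=\sup_{\hat f\in\operatorname{conv}\mathcal F}\ \min_{\pi}\ \max_{g\in\mathcal F}\ \mathbb E_{a\sim\pi}\big[\max_b g(b)-g(a)-\gamma(g(a)-\hat f(a))^2\big].$$
The standard sequential bound in terms of this coefficient holds under finite-variance noise, so it can be parallelized.

**Theorem 4.** *For $2\le|\mathcal F|<\infty$, $q=1$ and $C=0$, regret $\widetilde O\big(T\operatorname{dec}_\gamma+\gamma\log|\mathcal F|+\sqrt{T\log|\mathcal F|}\big)$ is attainable with $\widetilde O(\log|\mathcal F|)$ static batches.*

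### 4.4 Lower Bounds

The next theorem is proved in Appendix B.3. Parts (b) and (c) hold for uncorrupted Bernoulli rewards and adaptive grids.

**Theorem 5.** *For integers $d\ge1$, $W\ge2$ and $\Delta\in(0,1/4]$, there is a class $\mathcal F_0\cup\mathcal F_1$ with $q=1$, $D\le1+d\log_2W$, and smallest gap $\Delta$ on $\mathcal F_0$, such that:*

*(a) Some sequential algorithm has $R_{\mathsf A}(f,0)=O(d\log T)$ on $\mathcal F_0$ and $O(dW\log T)$ on $\mathcal F_1$.*

*(b) Let $L<d/\lceil\log_2(2T)\rceil$. For every algorithm there is an instance in $\mathcal F_1$ on which, with probability at least $1/2$, all pulls of the first $L$ batches have gap at least $1/2$.*

*(c) Let $L\ge d$ and $W\ge12000L/(d\Delta^2)$. Every algorithm with $L$ batches has regret at least $T/8$ on some instance in $\mathcal F_1$, or at least $d/(4\Delta)$ on some instance in $\mathcal F_0$.*

**Remark 4.** With $W=2$, parts (a) and (b) show that the term $D$ in Theorem 2 and the number of batches in Theorem 3 are necessary, up to logarithms.

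For the last term of Theorem 1, take $V\le T/D$, $L=\widetilde O(T/V)$ and the smallest $W$ allowed in (c). Then $dW=\widetilde O(T/(V\Delta^2))$. If $1/\Delta$ is below $\sqrt V$ by a large polylogarithmic factor, a reduction that preserves (a) on $\mathcal F_1$ has regret below $T/8$ there. It must therefore pay $\widetilde\Omega(D/\Delta)$ on an instance whose sequential regret is $\widetilde O(D)$. So both branches of $D\min\{1/\Delta,\sqrt V\}$ are necessary.

## 5 Conclusion

Under finite-variance noise, the complexity of a reward class affects the cost of parallelism only additively, even with unknown corruption. Our logarithmic factors are large, and the predictors are not computationally efficient in general. It also remains open whether Theorem 3 holds against an adversary that adapts within a batch.

## Appendix A: The Predictors

Write $\alpha=1/T$ and $\dim=\operatorname{sfat}_\alpha$. A nonempty set $\mathcal V\subseteq\mathcal F$ predicts coordinate $i$ of arm $a$ by
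$$\tau^*=\sup\big\{\tau:\dim\{g\in\mathcal V:g(a)_i\ge\tau\}=\dim\mathcal V\big\}\in[0,1].$$
The empty set predicts $0$.

Both $\{g\in\mathcal V:g(a)_i\ge\tau^*+3\alpha\}$ and $\{g\in\mathcal V:g(a)_i\le\tau^*-3\alpha\}$ have dimension below $\dim\mathcal V$. For the first set this holds by definition. If the second had full dimension, we could join its tree with that of $\{g\in\mathcal V:g(a)_i\ge\tau^*-\alpha\}$ under the root $(a,i,\tau^*-2\alpha)$. Then $\mathcal V$ would shatter a deeper tree.

The predictor $g_j$ keeps a weighted list of sets, initially $\mathcal F$ with weight $1$. It outputs the coordinatewise weighted median of their predictions. To update it with a failed test $(a,z)$, choose $i$ with $|z_i-g_j(a)_i|>3\varepsilon_j$. Take every set $\mathcal V$ whose prediction differs from $z_i$ by more than $3\varepsilon_j$. Replace it by two sets, each with a quarter of its weight:
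$$\mathcal V\qquad\text{and}\qquad\{g\in\mathcal V:|g(a)_i-z_i|\le2\varepsilon_j\}.$$

**Lemma 1.** *Suppose $\varepsilon_j\ge3/T$. If $g_j$ receives $\Phi$ updates, of which $k$ have $\|z-f(a)\|_\infty>2\varepsilon_j$, then $\Phi\le5(D+k)$.*

*Proof.* Each update splits at least half of the weight, so the total weight is at most $(3/4)^\Phi$. Follow the line of descendants that takes the restricted set whenever it contains $f$, and the unchanged set otherwise. A restriction keeps only values more than $\varepsilon_j\ge3\alpha$ to one side of the prediction, so it lowers the dimension. This happens at most $D$ times, and the unchanged set is taken at most $k$ times. Hence $4^{-(D+k)}\le(3/4)^\Phi$. ∎

## Appendix B: Proof Details

### B.1 Proof of Theorem 1

#### B.1.1 Notations

Fix an instance $f$ with a suboptimal arm and an environment with $\mathbb E\,\mathcal C\le C$. In the two degenerate cases the regret is at most $4\ell^4R_{\mathsf A}(f,C)$ and the claim about the grid is immediate. We therefore consider Algorithm 1. Write $X\lesssim Y$ if $X\le\ell^cY$ for an absolute constant $c$.

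We let the run continue to the end of the epoch containing pull $T$, with exact observations after that pull. This only increases the regret. Epoch $1$ ends before pull $T$, and each later epoch is at most $16$ times as long as its predecessor. So there are at most $17T$ pulls and at most $H+17T/\ell^7\le T$ committed steps. We also have
$$r+2\le\ell/5000,\qquad \ell^4n\le N\le4\ell^4n,\qquad 3/T\le\varepsilon_j\le2^{-j}/100\quad(j\le r).$$
An audit batch has at most $(r+1)\ell^3n$ test pulls. A rehearsal has $\sum4^J\le5n$, so its verification has at most $7\ell^3n$. Tests thus occupy less than half of any batch.

The *rate* of a batch is $\frac2N\sum_sc_s$, summed over its slots. For a phase, let $\rho$ be the largest rate among its batches, and let $\beta=2^{-h}\,\mathbb I(h\le r)$ at its start. If $\mathcal C_+$ is the corruption after epoch $0$, then
$$\sum_{\text{phases}}n\rho\le2\mathcal C_+/\ell^4. \tag{2}$$

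The *target* $\bar f$ of an audit test is the average of $\tilde f_s$ over its batch. For a verification test, it is the average over the slots not assigned to earlier steps of the rehearsal. In both cases $\|\bar f(a)-f(a)\|_\infty$ is at most the rate of the batch, for every $a$. A test of level $j\le r$ is *accurate* if $\|z-\bar f(a)\|_\infty\le\varepsilon_j$.

Arm $a$ is $j$-*mispredicted* if $j\le\min\{h,r\}$ and $|g_j(a)_1-\mu(a)|>5\varepsilon_j$. The triangle inequality gives the following fact.

> (★) In a batch of rate at most $\varepsilon_j$, an accurate level-$j$ test of a $j$-mispredicted arm fails.

Finally, let $\omega_r=\min\{2^r,1/\Delta\}\ge1$ and
$$\mathcal B=R_{\mathsf A}(f,C)+C+D\omega_M .$$
A level $j\ge0$ is *relevant* if $2^j\le\omega_r$. Since $2^M\le\sqrt V$, it suffices to show that the regret is $\lesssim\mathcal B$.

#### B.1.2 Lemmas for Proving Theorem 1

**Lemma 2.** *A test of level $j\le r$ is inaccurate with probability at most $T^{-10}$. This holds conditionally on the earlier batches, the distributions $P_{s,a}$ of its batch, its arm, and, in a verification, the earlier steps.*

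*Proof.* Fix a coordinate. Each group occupies a uniformly random set of $k=\ell^24^j$ slots among those defining $\bar f$. By Hoeffding's inequality for sampling without replacement [25], the average of its slot means is more than $\varepsilon_j/2$ from $\bar f(a)$ with probability at most $2e^{-k\varepsilon_j^2/2}=2e^{-\ell/2}$.

Given the slots, the groups have independent noise. By Chebyshev's inequality, a group's average noise exceeds $\varepsilon_j/2$ in absolute value with probability at most $4/\ell$. This happens in at least half of the groups with probability at most $2^\ell(4/\ell)^{\ell/2}\le5^{-\ell}$. A union bound gives $q(2\ell e^{-\ell/2}+5^{-\ell})\le T^{-10}$. ∎

**Lemma 3.** *The committed steps are distributed as an interaction of $\mathsf A$ with a sequential environment. After epoch $0$, its corruption at each step is at most $\rho+\beta$.*

*Proof.* Reveal each verification batch one step at a time. Let $\mathcal G_t$ contain everything before the batch of committed step $t$, the distributions of that batch, and the arms, depths, slots and observations of its earlier steps. This information determines whether the batch commits another step.

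All earlier tests in the batch agreed with the predictions, so the rehearsed and committed histories coincide. The distributions $P_{s,a}$ were chosen without seeing the rehearsal. Hence, given $\mathcal G_t$, the arm $a_t$ has the law prescribed by $\mathsf A$, the depth $J$ is fresh, and the unused slots are in uniformly random order. The target $\bar f$ is $\mathcal G_t$-measurable.

Fix any value $a$ of $a_t$ and a coordinate. If $h=-1$, then $y=0$ and the bias is at most $1\le\beta$. Otherwise, imagine running all tests of levels $0,\dots,h$ on the next unused slots. Their answers are independent of $J$, and (1) uses an initial segment of them.

Put $e_j=u_j-\bar f(a)$. For $j\le r$ we always have $|e_j|\le1$, and $|e_j|\le4\varepsilon_j$ if the test is accurate. For $j=r+1$ we have $\mathbb Ee_j=0$ and $\mathbb Ee_j^2\le2/(\ell^34^j)$. By Lemma 2, $\mathbb Ee_j^2\le17\cdot4^{-j}/\ell$ in all cases.

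The sequence $B_j=4^j\,\mathbb I(J\ge j)$ is a martingale with $B_0=1$ and $\mathbb E(B_{j+1}-B_j)^2=3\cdot4^j$. Summation by parts in (1) gives
$$y=u_h+\sum_{j<h}(B_{j+1}-B_j)(u_h-u_j).$$
Thus $\mathbb Ey=\mathbb Eu_h\in[0,1]$. This equals $\bar f(a)$ if $h=r+1$, and otherwise is within $4\varepsilon_h+T^{-10}\le\beta$ of it. By orthogonality of the increments,
$$\mathbb E(y-\bar f(a))^2=\mathbb Ee_h^2+\sum_{j<h}3\cdot4^j\,\mathbb E(e_h-e_j)^2\le\frac{204(r+2)}{\ell}\le1 .$$
So the conditional laws of $y$, one for each arm, form an admissible choice made before $a_t$ is drawn. A sequential environment can generate the rest of $\mathcal G_t$ with private randomness. ∎

Call a phase *bad* if an audit test or a test of a committed step is inaccurate, or if the algorithm gives up after it.

**Lemma 4.** *With probability at least $1-T^{-2}$, no phase is bad.*

*Proof.* By Lemma 2, inaccurate tests have total probability at most $17T^{-9}$.

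Fix an epoch. For a committed step, $X=4^J/(4n)$ lies in $[0,1]$ and has conditional mean at most $(r+2)/(4n)$. Using $e^X\le1+2X$ and Markov's inequality,
$$\Pr\Big[\sum X\ge H\ell\Big]\le e^{H(r+2)/2-H\ell}\le T^{-10}.$$
Outside this event, at most $4H\ell$ unfailed phases end by (S1).

An unfailed phase ending by (S2) multiplies some $H+F_j$ by at least $1+1/H$. Since $F_j\le Hn$, this happens at most $2H\ln(1+n)\le H\ell$ times for each $j$. At most one unfailed phase ends by (S3), and at most $(r+1)H$ phases fail. The total is below $H\ell^2$. A union bound over the epochs completes the proof. ∎

The pulls after the first bad phase contribute at most $17T\cdot T^{-2}\le1$ to the expected regret. **From now on, all sums and counters stop after the first bad phase.** Let $\mathcal R$ be the sum of the gaps of the committed steps.

**Lemma 5.** *On every run,*
$$\sum_{\text{phases}}n(\rho+\beta)\le\mathcal C_+\qquad\text{and}\qquad\sum_{\text{failed phases}}\omega_r\lesssim D\omega_M+\mathcal C .$$
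*Moreover, $\mathbb E\mathcal R\le R_{\mathsf A}(f,C)$.*

*Proof.* Fix $r$ and sum over the phases with this value of $r$, during which the predictors are not reinitialized. In a phase that is not bad, an update with $\|z-f(a)\|_\infty>2\varepsilon_j$ requires $\rho>\varepsilon_j$. By Lemma 1, the number of level-$j$ updates in such phases satisfies
$$\Phi_j\le\frac H2+5\cdot2^j\sqrt\ell\sum\rho. \tag{3}$$

Suppose these updates set $h\gets j-1$ a total of $S_j$ times. Then $HS_j\le\Phi_j$. If $S_j\ge1$, then $HS_j-H/2\ge HS_j/2$, so (3) gives $HS_j\le10\cdot2^j\sqrt\ell\sum\rho$. This also holds if $S_j=0$. Each such event makes $\beta=2^{1-j}$ for at most $H\ell^2$ phases. Therefore
$$\sum n\beta\le20(r+1)\ell^{5/2}\sum n\rho\le\ell^{7/2}\sum n\rho .$$
Summing over $r$ and using (2) proves the first claim.

Since $2^j\omega_r\le n$, (3) also gives $\omega_r\Phi_j\le5D\omega_M+5\sqrt\ell\sum n\rho$. Sum over $j$ and $r$, and add $\omega_M$ for the bad phase. This proves the second claim.

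A phase commits at most $n$ steps, so the environment of Lemma 3 has total corruption at most $\mathcal C$. Continue it to horizon $T$ with exact observations. The definition of $R_{\mathsf A}$ then gives the last claim. ∎

Let $t_m$ be the number of steps committed before epoch $m$. Since $t_{m+1}-t_m=Hn_m\le4t_m$, and $x\le3\ln(1+x)$ on $[0,4]$,
$$\sum_m Hn_m/t_m\le3\ln T. \tag{4}$$
Let $\xi_m$ be the largest $2^{-j}$ over relevant $j$ with $|\hat\mu-\mu^*|>2^{-j}/8$ in epoch $m$, or $0$ if there is none. Let $F_{j,m}$ be the final value of $F_j$ in that epoch.

**Lemma 6.** $\displaystyle\mathbb E\sum_m\Big(Hn_m\xi_m+\sum_{j\text{ relevant}}2^{-j}F_{j,m}\Big)\lesssim\mathcal B.$

*Proof.* By Lemmas 3 and 5,
$$t_m|\hat\mu-\mu^*|\le\mathcal R+\mathcal C+|Z_m|,$$
where $Z_m$ is a sum of martingale differences with $\mathbb EZ_m^2\le t_m$. If $\xi_m=2^{-j}$, then $\mathcal R+\mathcal C$ or $|Z_m|$ exceeds $t_m2^{-j}/16$. Since $2^j\le\omega_M$,
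$$\xi_m\le\frac{16(\mathcal R+\mathcal C)}{t_m}+\frac{256\,\omega_MZ_m^2}{t_m^2}.$$
Together with (4), this bounds the first term.

Now fix a relevant $j$. Suppose that a $j$-flagged step plays an arm $a$ that is not $j$-mispredicted, and that $|\hat\mu-\mu^*|\le2^{-j}/8$. Then
$$\Delta_a\ge2^{-j}\Big(\frac14-\frac18-\frac1{20}\Big)\ge\frac{2^{-j}}{16}.$$
Let $\mathcal R_m$ be the part of $\mathcal R$ from epoch $m$, and let $Q_{j,m}$ count its committed steps with $j$-mispredicted arms. We obtain
$$2^{-j}F_{j,m}\le Hn_m\xi_m+16\mathcal R_m+2^{-j}Q_{j,m}.$$

Condition on the start of a phase, and let $\phi$ be the probability that it fails. Suppose its verification has rate at most $\varepsilon_j$. By (★) and Lemma 2, each committed step with a $j$-mispredicted arm then has a failed test with conditional probability at least $4^{-j}/2$. At most one committed step has a failed test. Hence the expected contribution of the phase to $2^{-j}Q_{j,m}$ is at most
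$$2^{-j}\big(2\cdot4^j\phi+n\Pr[\rho>\varepsilon_j]\big)\le2\omega_r\phi+\sqrt\ell\,n\,\mathbb E\rho .$$
Sum over phases and levels, and apply Lemma 5. ∎

**Lemma 7.** *Condition on the start of a phase in epoch $m$. Let $\phi$ be its failure probability, $\Gamma$ the expected sum of the gaps of the steps it commits, and*
$$U=\omega_r+n\beta+n\xi_m+\sum_{j\text{ relevant}}2^{-j}\big(2+F_j/H\big).$$
*The expected regret of its test pulls is $\lesssim\Gamma+\phi U+n\,\mathbb E\rho+T^{-2}$.*

*Proof.* Draw all audit samples and the verification rehearsal privately in advance. Number the audit batches as stages $0,\dots,r$ and the verification as stage $r+1$. Let $\pi_i$ be the probability that stage $i$ is played. Whether a stage is played is independent of its own samples. Also, the depth of a step is independent of its arm and of whether the rehearsal reaches it. So the expected regret of the tests is at most
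$$\ell^4\sum_{i=0}^{r+1}\pi_i4^i\sum_ap(a)\Delta_a. \tag{5}$$
Give each suboptimal arm the level $j$ with $2^{-j-1}<\Delta_a\le2^{-j}$. We consider two cases.

**Case 1: arms that are not mispredicted at their own level $j$.** One of the following applies.

- If $j>r$, then $\omega_r=2^r$ and $\Delta_a\le\omega_r/n$.
- If $h<j\le r$, then $\Delta_a\le\beta$.
- If $j\le\min\{h,r\}$, then $j$ is relevant. Either $\Delta_a\le2^{-j}\le\xi_m$, or $|\hat\mu-\mu^*|\le2^{-j}/8$. In the latter case
$$g_j(a)_1\le\hat\mu-2^{-j}\Big(\frac12-\frac18-\frac1{20}\Big),$$
so every step playing $a$ is $j$-flagged.

By (S1) and (S2), these arms contribute total gap at most $U$ to any rehearsal. If the phase does not fail, the whole verification rehearsal is committed. Therefore
$$n\sum_{a\text{ in Case 1}}p(a)\Delta_a\le\Gamma+\phi U .$$
Since $\sum_i4^i\le6n$, these arms contribute at most $6\ell^4(\Gamma+\phi U)$ to (5).

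**Case 2: arms that are mispredicted at their own level $j$.** Fix such a $j$, which is relevant and at most $h$. Let $x$ be the $p$-mass of these arms. For $j\le i\le r$, let $E_i$ be the event that the level-$j$ samples of stage $i$ include one of them. Let $\mathcal E$ be the event that $\rho>\varepsilon_j$ or some audit test is inaccurate. By (★), on $E_i\setminus\mathcal E$ the phase fails by stage $i$. Thus
$$\Pr[E_i]\le\phi+\Pr[\mathcal E],\qquad\pi_{i+1}\le\Pr[E_i^c]+\Pr[\mathcal E].$$

For $i\le j$, we have $\pi_i4^ix\le4^jx=4^j\Pr[E_j]$. For $i>j$, put $k=4^{i-1-j}$. The probability of exactly one hit among $k$ samples is at least $kx(1-x)^k$, so
$$\pi_i4^ix\le4^{j+1}kx(1-x)^k+4n\Pr[\mathcal E]\le4^{j+1}\Pr[E_{i-1}]+4n\Pr[\mathcal E].$$
In both cases $\pi_i4^ix\le4^{j+1}\phi+8n\Pr[\mathcal E]$.

These arms have gap at most $2^{-j}$, and $\Pr[\mathcal E]\le\mathbb E\rho/\varepsilon_j+17T^{-9}$. Hence each pair $(i,j)$ contributes to (5) at most
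$$\ell^4\big(4\omega_r\phi+8\sqrt\ell\,n\,\mathbb E\rho+T^{-2}\big).$$
There are at most $\ell^2$ pairs, and $\omega_r\le U$. ∎

#### B.1.3 Proof for Theorem 1

Epoch $0$ has regret at most $H$. Epoch $m$ has at most $4\ell^7Hn_m$ trusted pulls, drawn from a distribution with average gap at most $\mathcal R/t_m$. By (4) and Lemma 5, all trusted pulls together have expected regret $\lesssim\mathcal B$.

For the test pulls, sum Lemma 7 over the phases. In expectation, the terms $\Gamma$ sum to at most $\mathbb E\mathcal R$, and the terms $n\,\mathbb E\rho+T^{-2}$ sum to at most $C+1$. Since $U$ is fixed when a phase starts, $\mathbb E\sum\phi U=\mathbb E\sum_{\text{failed}}U$. An epoch has at most $\ell H$ failed phases, so
$$\sum_{\text{failed}}U\le\sum_{\text{failed}}(\omega_r+4)+\sum_{\text{phases}}n\beta+\ell\sum_m\Big(Hn_m\xi_m+\sum_{j\text{ relevant}}2^{-j}F_{j,m}\Big).$$
By Lemmas 5 and 6, its expectation is $\lesssim\mathcal B$.

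The grid is fixed in advance. Only the batches of epochs $m<M$ and the final truncated batch can be smaller than $V$. There are at most $H\ell^4$ of them. ∎

### B.2 Proofs of Theorems 2–4

**Theorem 2.** Play one batch of RAVEL per round, completing short batches with pulls that are ignored. The short batches cost each agent $\widetilde O(D)$. In a batch of size $V$ all agents have the same expected gap, because the pulls are shuffled or identical. Divide the bound of Theorem 1 by $V$, and use $D\sqrt V/V\le D$. ∎

**Theorem 3.** If $D\ge T$, run $\mathsf A$. Otherwise apply Theorem 1 with $V=\lceil T/D\rceil$. ∎

**Theorem 4.** We run the estimation-to-decisions scheme of [24] with a Catoni-type update [26]. Give each $g\in\mathcal F$ weight $1$, and let $\hat f_t$ be the weighted mean of the class. Draw $a_t$ from the minimizing distribution for $\hat f_t$ in the definition of $\operatorname{dec}_\gamma$. Put
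$$\eta=\tfrac1{12},\qquad \delta_g=g(a_t)-\hat f_t(a_t),\qquad x_g=\eta\delta_g\big(y_t-\hat f_t(a_t)\big).$$
Multiply the weight of $g$ by $1+x_g+x_g^2-2\eta^2\delta_g^2$, which is at least $1/2$.

The weighted sum of the $x_g$ is zero, and $\mathbb Ex_g^2\le2\eta^2\delta_g^2$ given the past and $a_t$. So the total weight is a supermartingale.

Since $(1+x+x^2)(1-x+x^2)\ge1$, we have $\ln(1+x+x^2)\ge x-x^2$. The log-weight of $f$ therefore grows by at least $x_f-x_f^2-4\eta^2\delta_f^2$. This has conditional mean at least $(\eta-6\eta^2)\delta_f^2=\delta_f^2/24$. Jensen's inequality now gives $\mathbb E\sum_t\delta_f^2\le24\ln|\mathcal F|$. Hence
$$R_{\mathsf A}(f,0)\le T\operatorname{dec}_\gamma+24\gamma\ln|\mathcal F|.$$
Apply Theorem 3 with $D\le\log_2|\mathcal F|$. ∎

### B.3 Proof of Theorem 5

The arms are all strings over $[W]$ of length at most $d$, together with one *claim* $\langle\theta'\rangle$ for each $\theta'\in[W]^d$. For $\theta\in[W]^d$ and $\sigma\in\{0,1\}$, the instance $f_{\theta,\sigma}\in\mathcal F_\sigma$ has mean

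- $1/2$ on the empty string and on each $(\theta_1,\dots,\theta_{i-1},x)$ with $x<\theta_i$;
- $0$ on the nonempty prefixes of $\theta$;
- $\sigma$ on $\langle\theta\rangle$;
- $1/2-\Delta$ on all other arms, which we call *traps*.

The class has $2W^d$ members, which gives the bound on $D$. When comparing prefixes, we read a claim as its string.

**Part (a).** Knowing $\theta_{<i}$, examine $(\theta_{<i},1),(\theta_{<i},2),\dots$ until an arm of mean $0$ is found. Then examine $\langle\theta\rangle$, and keep playing it if $\sigma=1$, or the empty string if $\sigma=0$.

Each examination takes the median of $O(\log T)$ consecutive group means of constant size. By Chebyshev's inequality, applied conditionally to each group, its error exceeds $1/8$ with probability at most $T^{-2}$. When all examinations are correct, there are at most $dW+1$ of them. If $\sigma=0$, only $d+1$ involve suboptimal arms.

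**Part (b).** Draw $\theta$ uniformly and put $\kappa=\lceil\log_2(2T)\rceil$. Let $k_b$ be the length of the longest common prefix of $\theta$ with an arm pulled in the first $b$ batches, with $k_0=0$.

For $k<d$, the event $k_b=k$ and the history on that event depend on $\theta$ only through $\theta_{\le k+1}$. The later symbols thus remain uniform. So each pull of batch $b+1$ agrees with $\theta$ on more than $k+\kappa$ initial symbols with probability at most $2^{-\kappa}$. By a union bound over the $T$ pulls, $k_L\le L\kappa<d$ with probability at least $1/2$. On that event $\langle\theta\rangle$ is not pulled, and every other arm has gap at least $1/2$ under $f_{\theta,1}$.

**Part (c).** Draw $\theta$ uniformly and put $X=\lfloor d/\Delta^2\rfloor$. Let $\mathbb P$ be the joint law of $\theta$ and the run under $f_{\theta,0}$. Let $\mathbb Q$ be the same law when traps have mean $1/2$. Let $S$ be the event that $\langle\theta\rangle$ is pulled and at most $X$ pulls are traps.

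Under $\mathbb Q$, every observation is a fair coin, except that nonempty prefixes of $\theta$ and $\langle\theta\rangle$ return $0$. Fix the coins and the randomness of the algorithm. We count the strings $\theta$ for which $S$ holds.

Let $b_i$ be the first batch containing an arm that begins with $\theta_{\le i}$, so that $b_1\le\dots\le b_d\le L$. The contents of batch $b_i$ are determined by $b_i$ and $\theta_{<i}$. Among its arms that extend $\theta_{<i}$, let $x_i$ be the number of distinct $i$-th symbols larger than $\theta_i$. Each such symbol accounts for a trap that first differs from $\theta$ at position $i$, so $\sum_ix_i\le X$. The pairs $(b_i,x_i)$ determine $\theta_1,\theta_2,\dots$ in turn. Therefore
$$\mathbb Q(S)\le W^{-d}\binom{L+d}{d}\binom{X+d}{d}\le\Big(\frac{4e^2L}{Wd\Delta^2}\Big)^d\le e^{-6d}.$$

The likelihood ratio $Z=d\mathbb P/d\mathbb Q$ gains a factor $1\pm2\Delta$ at each trap pull. Under $\mathbb Q$, the process $Z^2(1+4\Delta^2)^{-\#\text{trap pulls}}$ is a martingale. Hence $\mathbb E_{\mathbb Q}[Z^2\,\mathbb I(S)]\le(1+4\Delta^2)^X\le e^{4d}$. By the Cauchy–Schwarz inequality,
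$$\mathbb P(S)\le e^{2d}e^{-3d}<1/2 .$$

So one of two events has probability at least $1/4$ under $\mathbb P$. The first is that more than $X$ pulls are traps, which gives average regret at least $d/(4\Delta)$ on $\mathcal F_0$. The second is that $\langle\theta\rangle$ is never pulled. This event has the same probability under $f_{\theta,1}$, which gives average regret at least $T/8$ on $\mathcal F_1$. ∎
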